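# Support Rotations and Distribution Equivalence of Directed Graphs: Counterexamples and a Corrected Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Two directed graphs are distribution equivalent when their linear Gaussian models contain the same distributions. The main theorem of Ghassami, Yang, Kiyavash and Zhang (2020) asserts that this happens exactly when the graphs are linked by three kinds of support rotations. We show that the theorem is false, so it has no proof at full strength. Its sufficiency direction becomes true once models are compared up to closure. Its necessity direction fails on four variables, with or without closure. We then give a short proof of the characterization, up to closure, when one graph is arbitrary and the other is *tame*. Tame graphs include all acyclic graphs, and all graphs whose cycles are disjoint, have length at least three, and each have an outside parent feeding only part of the cycle. Neither of the last two conditions can be dropped.

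## 1. Introduction

Observational data cannot separate two causal structures that generate the same distributions, so structure learning needs a test for when this occurs. For directed acyclic graphs (DAGs) such tests are classical. For directed graphs (DGs) that may contain cycles, Ghassami et al. (2020), cited below as [GYKZ], proposed a test based on Givens rotations of a factor of the precision matrix. Their Theorem 1 states that the test is necessary and sufficient.

A small example contradicts this. Take the cycle $1\to2\to3\to1$ and a fourth vertex $s$ pointing to all three. Adding the edge $1\to s$ creates no new distribution, yet no sequence of the proposed rotations lowers the number of edges again. We therefore cannot offer a simpler proof of the theorem as stated. What we prove is the following.

- The rotation test implies equivalence up to closure, but not exact equivalence (Section 3.1).
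- Exactly equivalent graphs can fail the test. So can two graphs that are equivalent up to closure and have the fewest possible edges (Section 3.2).
- The test is necessary and sufficient for equivalence up to closure whenever one of the two graphs is tame. For general graphs, it cannot be completed by lossless operations on a bounded number of columns (Section 3.3).

The proofs are collected in the Supplementary Materials. They use linear algebra, elementary analysis and Hall's marriage theorem, and no result of [GYKZ].

### 1.1. Related Work

Verma and Pearl (1991) characterized equivalence of DAGs by skeletons and v-structures, and Chickering (1995) did so by covered edge reversals. The description of models by column supports, the rotation operations and the idea of the sufficiency proof are due to [GYKZ]. Améndola et al. (2020) and Johnson and Semnani (2025) work with equivalence up to closure and give sufficient conditions for it. The latter cite the characterization of [GYKZ] as established. We know of no earlier counterexample to it, and of no second proof.

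The closest precedent for our first counterexample is Drton and Yu (2010). The proof of their Theorem 5.3 shows that singleton columns are redundant in the parametrization attached to a chordless cycle. We reprove the form of this fact that we need and add a common parent. Parts (a) and (b) of Proposition 1 are standard and are also used in their paper. Induction by removing a sink is familiar from Chickering (2002). Graphs with disjoint cycles were studied for non-Gaussian noise by Drton et al. (2025).

## 2. Distribution Equivalence

Let $G$ be a DG without self-loops on $p$ vertices. Its model is $X=B^\top X+N$, where $B_{ij}=0$ unless $i\to j$, the matrix $I-B$ is invertible, and $N$ is centered Gaussian with positive diagonal covariance $\Omega$. The precision matrix of $X$ is $QQ^\top$ with $Q=(I-B)\Omega^{-1/2}$.

Column $j$ of $Q$ is supported in $S_j=\{j\}\cup \mathrm{Pa}(j)$. We identify the *support matrix* of $G$ with the list $\xi=(S_1,\dots,S_p)$ and call these sets its *columns*. We write $\xi\subseteq\xi'$ for columnwise inclusion, $T-a$ and $T+a$ for removing and adding an element, and $123$ for $\{1,2,3\}$.

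**Definition 1 (Equivalence).** The distribution set $\Theta(G)$ consists of the matrices $QQ^\top$ with $Q$ invertible, supported in $\xi$, and having no zero on its diagonal. Two DGs are *equivalent* if their distribution sets are equal. They are *equivalent up to closure* if these sets have the same Euclidean closure.

The first notion is that of [GYKZ], and it implies the second. For any list $\xi=(S_1,\dots,S_n)$ of vertex sets, put
$$M(\xi)=\Big\{\sum_{j=1}^n q_jq_j^\top:\ \operatorname{supp}q_j\subseteq S_j\Big\}.$$

**Proposition 1.**

(a) *$M(\xi)$ is closed.*

(b) *The range of $\sum_jq_jq_j^\top$ is the span of the $q_j$. In particular, a nonzero matrix $ww^\top$ lies in $M(\xi)$ if and only if some column contains $\operatorname{supp}w$.*

(c) *If $\xi$ is the support matrix of $G$, then $M(\xi)$ is the closure of $\Theta(G)$.*

## 3. Characterizing Equivalence

### 3.1. Support Rotation

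In set notation, the operations of [GYKZ] act on two columns as follows, where $a,b\in T$.

- **Reduction.** Replace $(T,\,T)$ by $(T-a,\,T)$.
- **Exchange.** Replace $(T-a,\,T)$ by $(T-b,\,T)$.
- **Swap.** Interchange two columns.

Their *reversible acute rotation* is an exchange, possibly followed by a swap. Exchanges and swaps can be undone by operations of the same kind.

**Definition 2 (Rotation Test).** DGs $G_1,G_2$ with support matrices $\xi_1,\xi_2$ *pass the rotation test* if these operations can carry $\xi_1$ to a subset of $\xi_2$, and can carry $\xi_2$ to a subset of $\xi_1$.

Theorem 1 of [GYKZ] claims that two DGs are equivalent if and only if they pass this test.

**Proposition 2.** *The three operations preserve $M(\xi)$. Hence two DGs that pass the rotation test are equivalent up to closure.*

**Example 1.** The closure cannot be omitted. Let $G_1$ have edges $1\to3\to2$ and $1\to2$, and let $G_2$ have edges $1\rightleftarrows2$ and $3\to2$. This pair appears in [GYKZ, Example 1]. It passes the test by the reversible sequence
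$$(1,123,13)\to(3,123,13)\to(3,123,12)\to(12,123,3).$$
By Cholesky factorization, $\Theta(G_1)$ contains every positive definite matrix. In $G_2$ we have $\Theta_{13}=Q_{12}Q_{32}$ and $\Theta_{23}=Q_{22}Q_{32}$ with $Q_{22}\ne0$. Thus $\Theta_{23}=0$ forces $\Theta_{13}=0$, and $\Theta(G_2)\neq\Theta(G_1)$.

### 3.2. Equivalence Beyond Support Rotations

The failure of necessity survives taking closures. For $m\ge3$, let $W_m$ consist of the cycle $1\to2\to\dots\to m\to1$ and a vertex $s$ pointing to every vertex of the cycle. Let $W_m^+$ be $W_m$ with the additional edge $1\to s$.

**Theorem 1.** *$W_m$ and $W_m^+$ are equivalent, but they fail the rotation test.*

This also refutes the graphical characterization [GYKZ, Theorem 2], whose operations are composed of the three above. The next result shows that redundant edges are not the only obstacle.

**Proposition 3.** *Let $H_1$ have edges $3\to4$, $3\to1$, $4\to1$ and $1\rightleftarrows2$. Obtain $H_2$ by interchanging the labels $1,3$ and the labels $2,4$. For both graphs, the positive definite matrices in the closure of the distribution set are exactly those with*
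$$\Theta_{13}\Theta_{24}=\Theta_{14}\Theta_{23}.$$
*Thus $H_1$ and $H_2$ are equivalent up to closure, but they fail the rotation test.*

This set has dimension nine, so no DG on four vertices generates it with fewer than five edges.

**Remark 1.** The argument in [GYKZ] passes through their supplementary Theorem 4. Its proof assumes that $Q$ can be chosen so that each Givens rotation in a sequence creates at most one zero. But the rotations depend on $Q$, and several zeros can appear together for every $Q$. The last rotation in our proof of Proposition 3 is an instance. Appendix C shows that their Theorem 4 is false as well.

### 3.3. Characterizing Equivalence for Tame Graphs

**Definition 3 (Tame Graph).** A directed cycle is *uniform* if all its vertices have the same parents outside the cycle. A DG is *tame* if its directed cycles are pairwise vertex-disjoint, none has length two, and none is uniform.

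**Theorem 2.** *Let $G_1$ be tame and let $G_2$ be any DG on the same vertices. Then $G_1$ and $G_2$ are equivalent up to closure if and only if they pass the rotation test.*

The graph $W_m$ fails to be tame only because its cycle is uniform, and $H_1$ only because its cycle has length two. So neither condition can be dropped.

**Corollary 1.** *Every DG equivalent to a given DAG passes the rotation test with it. Two DAGs are equivalent if and only if they pass the test.*

One might hope to treat all DGs by allowing more operations. Call a replacement of $r$ columns by $r$ other sets *lossless* if the old and the new $r$ sets generate the same set $M$. Reductions, exchanges and swaps are lossless with $r=2$.

**Proposition 4.** *No sequence of lossless replacements, each involving fewer than $m$ columns, carries the support matrix of $W_m^+$ to a subset of that of $W_m$.*

## 4. Conclusion

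Support rotations certify equivalence up to closure, and they detect it whenever one graph is tame. In general they miss equivalences, so enumeration by rotations may return only part of an equivalence class. We have not characterized equivalence for all DGs. We also do not know whether the test is complete when neither graph has a 2-cycle.

## References

C. Améndola, P. Dettling, M. Drton, F. Onori and J. Wu. Structure learning for cyclic linear causal models. *UAI*, 2020. arXiv:2006.05978.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

D. M. Chickering. Optimal structure identification with greedy search. *JMLR* 3, 2002.

M. Drton, M. Garrote-López, N. Nikov, E. Robeva and Y. S. Wang. Causal discovery for linear non-Gaussian models with disjoint cycles. arXiv:2507.10767, 2025.

M. Drton and J. Yu. On a parametrization of positive semidefinite matrices with zeros. *SIAM J. Matrix Anal. Appl.* 31, 2010. arXiv:1001.3195.

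[GYKZ] A. Ghassami, A. Yang, N. Kiyavash and K. Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*, 2020. arXiv:1910.12993.

P. Hall. On representatives of subsets. *J. London Math. Soc.* 10, 1935.

J. Johnson and P. Semnani. Characteristic imsets for cyclic linear causal models and the Chickering ideal. arXiv:2506.13407, 2025.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. *Uncertainty in Artificial Intelligence 6*, 1991.

---

# Supplementary Materials

## A. Proof of Proposition 1

(a) Since $\sum_j\|q_j\|^2=\operatorname{tr}\sum_jq_jq_j^\top$, the vectors representing a convergent sequence in $M(\xi)$ are bounded. A convergent subsequence of them represents the limit.

(b) The identity $x^\top(\sum_jq_jq_j^\top)x=\sum_j(q_j^\top x)^2$ shows that the kernel is the orthogonal complement of the span. If the sum is $ww^\top\neq 0$, some $q_j$ is therefore a nonzero multiple of $w$. The converse is clear.

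(c) The polynomial $\det Q\cdot\prod_iQ_{ii}$ is nonzero at $Q=I$. Hence it is nonzero on a dense set of the matrices supported in $\xi$. Now use (a). ∎

## B. Proof of Proposition 2

Let $u,v$ be supported in $T$, and let $a\in T$. Replacing them by $u\cos\theta+v\sin\theta$ and $-u\sin\theta+v\cos\theta$ preserves $uu^\top+vv^\top$. For a suitable $\theta$, the first new vector vanishes at $a$. Therefore $M(T,T)=M(T-a,T)$ for every $a\in T$, and all three operations preserve $M$. Passing the test now gives $M(\xi_1)\subseteq M(\xi_2)\subseteq M(\xi_1)$. ∎

## C. Proof of Theorem 1

Let $C=\{1,\dots,m\}$, with indices read modulo $m$. Both graphs have the $m$ distinct columns $\{s,i-1,i\}$. The remaining column is $\{s\}$ in $W_m$ and $\{s,1\}$ in $W_m^+$.

**The test fails.** Start from $W_m^+$. No column has four elements, so an exchange can only replace the pair by another pair. Two columns are therefore never equal, and no reduction ever applies. The total size of the columns stays $3m+2$, whereas for $W_m$ it is $3m+1$.

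**The graphs are equivalent.** Clearly $\Theta(W_m)\subseteq\Theta(W_m^+)$. Take $\Theta=QQ^\top\in\Theta(W_m^+)$, and put $x_i=Q_{ii}^2>0$ and $t_i=\Theta_{i-1,i}=Q_{i-1,i}Q_{ii}$. The entries of $\Theta_{CC}$ at nonadjacent pairs vanish, and
$$\Theta_{11}\ge x_1+\frac{t_2^2}{x_2},\qquad \Theta_{ii}=x_i+\frac{t_{i+1}^2}{x_{i+1}}\quad(2\le i\le m).$$
Given $y_1\ge x_1$, define
$$y_i=\Theta_{ii}-\frac{t_{i+1}^2}{y_{i+1}}\qquad\text{for } i=m,m-1,\dots,2.$$
Inductively, $y_i\ge x_i>0$, with equality when $y_1=x_1$, and $y_i$ is continuous in $y_1$. The function $f(y_1)=y_1+t_2^2/y_2$ satisfies $f(x_1)\le\Theta_{11}\le f(\Theta_{11})$. By the intermediate value theorem we can choose $y_1$ with $f(y_1)=\Theta_{11}$.

Let $R$ have entries $R_{ii}=\sqrt{y_i}$ and $R_{i-1,i}=t_i/\sqrt{y_i}$, and zeros elsewhere. Then $RR^\top=\Theta_{CC}$, so $R$ is invertible. Listing $s$ last, put
$$Q'=\begin{pmatrix}R&0\\ b^\top&d\end{pmatrix},\qquad b=R^{-1}\Theta_{Cs},\qquad d=\sqrt{\Theta_{ss}-b^\top b}.$$
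The quantity under the root is a Schur complement of $\Theta$, hence positive. So $Q'$ is invertible, has no zero on its diagonal, and is supported as $W_m$ requires. Since $Q'Q'^\top=\Theta$, we get $\Theta\in\Theta(W_m)$. ∎

Theorem 4 of [GYKZ] also allows *irreversible acute rotations*. These act on two intersecting columns that differ in at least two rows, and leave their union as one of the columns. Starting from $W_m^+$, the first such rotation creates a column with at least four elements. No operation lowers the largest column size, so the enlarged test fails too.

## D. Proof of Proposition 3

The support matrices are $\xi_1=(1234,12,3,34)$ and $\xi_2=(1,12,1234,34)$. Apart from swaps, the only change that can ever be made to $\xi_1$ is to move its singleton between $3$ and $4$. Both lists have total size nine, so the test would require reaching $\xi_2$ itself. It therefore fails.

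For $\Theta\in M(\xi_1)$, only the column $1234$ contributes to the block $\Theta_{34,12}$. That block has rank at most one, which is the stated equation.

Conversely, let $\Theta$ be positive definite and satisfy the equation. Block Cholesky factorization gives $\Theta=QQ^\top$ with
$$Q=\begin{pmatrix}R&0\\ V&U\end{pmatrix},$$
where the blocks are $2\times2$, $R$ is invertible and $U$ is upper triangular. Since $\Theta_{34,12}=VR^\top$, the matrix $V$ has rank at most one. A single rotation of the first two columns of $Q$ therefore clears the whole second column of $V$. The result is supported in $\xi_1$.

The equation is invariant under the relabeling, so it describes $\xi_2$ as well. By Proposition 1(c), positive definite matrices are dense in both closed sets $M(\xi_1)$ and $M(\xi_2)$. Hence these sets are equal. ∎

## E. Proof of Theorem 2

We match the columns of the two graphs from the largest to the smallest. Lemma 1 describes where a column can be moved. Lemma 2 lets us ignore smaller columns. Lemma 3 supplies the match.

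### E.1. Moving One Column

Fix a list $\xi$. For $k=p,p-1,\dots,1$ we define a relation $\sim$ on $k$-element sets, and call a set *available* if it is related to a column of $\xi$. The relation is the equivalence relation generated by
$$T-a\sim T-b\qquad(T\text{ an available set of size }k+1,\ \ a,b\in T).$$
Three properties follow directly by downward induction on $k$.

- The relation on $k$-element sets depends only on the columns of size greater than $k$.
- Replacing a column by a related set changes neither the relation nor the available sets.
- A set available for a sublist of $\xi$ is available for $\xi$.

Call $\xi$ *reduced* if no two of its columns are related.

**Lemma 1.**

(a) *If $S_j\sim A$, exchanges can replace $S_j$ by $A$ and leave all other columns as they were.*

(b) *Reductions and exchanges can carry $\xi$ to a reduced list $\eta\subseteq\xi$.*

*Proof.* (a) Use downward induction on $|A|$; for $|A|=p$ there is nothing to do. It suffices to treat $S_j=T-a$ and $A=T-b$ with $T\sim S_l$. By induction, replace $S_l$ by $T$. Exchange $T-a$ for $T-b$. By induction again, replace $T$ by $S_l$.

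(b) Suppose $S_j\sim S_l$ with $j\ne l$. Use (a) to make column $l$ equal to $S_j$, and apply a reduction to column $j$. The larger columns are unchanged, so (a) restores column $l$. The net effect is to delete one element of $S_j$. Repeat until the list is reduced. ∎

### E.2. Excluding Small Columns

In an induced subgraph of a tame DG, every edge within a strong component lies on a cycle, and distinct cycles are disjoint. So each strong component is a single vertex, or a cycle with no further edges among its vertices.

**Lemma 2.** *Let $k\ge1$, and let $F$ be either*

(i) *a sublist of the columns of a tame DG, all of size at least $k$; or*

(ii) *such a sublist with all sizes greater than $k$, together with one arbitrary set of size at least $k$.*

*Then for a dense set of $\Theta\in M(F)$, the rank of $\Theta$ equals the length of $F$, and every nonzero vector in the range of $\Theta$ has at least $k$ nonzero entries.*

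*Proof.* We first show that any $n\ge1$ members of $F$ cover at least $n+k-1$ vertices.

In case (i), let $J$ be their index set. They cover $J$, so we need $k-1$ parents outside $J$. In the subgraph induced by $J$, take a strong component with no incoming edge. If it is a single vertex, that vertex has at least $k-1$ parents, all outside $J$. If it is a cycle, each of its vertices has at least $k-2$ parents off the cycle, all outside $J$. These parent sets are not all equal, so their union has at least $k-1$ elements.

In case (ii), apply case (i) with $k+1$ to the chosen members other than the extra set. If there are none, the bound is immediate.

Hall's theorem states that a finite list of sets has distinct representatives if any $n$ of them cover at least $n$ elements. So for every set $Z$ of $k-1$ vertices, $F$ has distinct representatives outside $Z$. Consider a matrix $Q$ with indeterminate entries supported in $F$. After the rows $Z$ are deleted, some minor using all columns is a nonzero polynomial. Choose one such minor for each $Z$.

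On the dense set where none of these minors vanishes, no nontrivial combination of the columns of $Q$ is supported in any $Z$. The matrices $QQ^\top$ then have both required properties. ∎

We call these matrices *generic*. By Proposition 1(b), in **any** decomposition $\Theta=\sum_jq_jq_j^\top$ of a generic matrix, a vector $q_j$ with fewer than $k$ nonzero entries is zero.

### E.3. Locating One Column

**Lemma 3.** *Let $D$ be a sublist of the columns of a tame DG, let $k\ge1$, and let $L$ consist of the columns of $D$ of size greater than $k$. Suppose that $|A|\ge k$ and*
$$M(L,A)\subseteq M(D).$$
*Then every subset of $A$ of size at least $k$ is available for $D$.*

*Proof.* We use induction on the length of $D$. By Proposition 1(b), some column of $D$ contains $A$, so $D$ is nonempty. Generic elements of $M(L,A)$ use no column of size less than $k$. By density and closedness, we may discard all such columns from $D$.

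In the subgraph induced by the index set of $D$, choose a strong component $C$ with no outgoing edge. Only the columns indexed by $C$ meet $C$. For $c\in C$, let $c^-$ be its predecessor on the cycle, or $c$ itself if $C=\{c\}$. There are no 2-cycles, so $S_c$ is the only column of $D$ containing both $c$ and $c^-$.

**Case 1: $|S_c|=k$ for some $c\in C$.** If $A$ contains $c$ and $c^-$, then $A\subseteq S_c$. Hence $A=S_c$ and we are done.

Otherwise $\Theta_{cc^-}=0$ throughout $M(L,A)$. Decompose a generic $\Theta\in M(L,A)$ over $D$. Then $q_c(c)\,q_c(c^-)=0$, so $q_c$ has fewer than $k$ nonzero entries and must vanish. Thus $S_c$ can be discarded too, and induction applies.

From now on, all columns indexed by $C$ belong to $L$. Let $D'$ and $L'$ be $D$ and $L$ without them, and put $I_C=\sum_{c\in C}e_ce_c^\top$. We will use the following fact:
$$\text{if }\Theta\text{ vanishes in the rows }C\text{ and }\Theta+I_C\in M(D),\text{ then }\Theta\in M(D').\tag{1}$$
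To see this, decompose $\Theta+I_C$ over $D$. Collect the vectors $q_c$, $c\in C$, into a matrix $\binom{R}{V}$, where the square block $R$ holds the rows $C$. Then $RR^\top=I$ and $VR^\top=0$, so $V=0$. These vectors contribute exactly $I_C$, and the others contribute $\Theta$.

**Case 2: $A\cap C=\emptyset$.** If $\Theta\in M(L',A)$, then $\Theta$ vanishes in the rows $C$, and $\Theta+I_C\in M(L,A)$. By (1), $M(L',A)\subseteq M(D')$, and induction applies.

**Case 3: $C=\{c\}$ and $c\in A$.** Put $T=S_c$, so that $A\subseteq T$. If $\Theta\in M(L',T-c)$, then $\Theta+e_ce_c^\top\in M(L,A)$: use $T$ in place of $T-c$, and use $A$ for $e_c$. By (1), $M(L',T-c)\subseteq M(D')$. By induction, every subset of $T-c$ of size at least $k$ is available for $D'$, and hence for $D$.

We extend this to every $Y\subseteq T$ of size at least $k$, by downward induction on $|Y|$. The set $T$ is a column, and the case $c\notin Y$ is settled. Otherwise choose $a\in T\setminus Y$. The set $Y+a$ is available, so $Y\sim Y+a-c$. The latter is an available subset of $T-c$, so $Y$ is available.

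**Case 4: $C$ is a cycle and there is $c\in A\cap C$.** We show that this cannot occur. The cycle is not uniform, so some $x\notin C$ is a parent of some $i\in C$ and not of some $j\in C$. Put $d_l=e_l-e_{l^-}$ for $l\in C$, and consider
$$\Theta=(d_i+e_x)(d_i+e_x)^\top+\sum_{l\in C-i}d_ld_l^\top+e_ce_c^\top\ \in M(L,A).$$
Decompose $\Theta$ over $D$, and let $a_l$ be the restriction of $q_l$ to the rows $C$. For $l\in C$, the vector $a_l$ is supported on the edge $\{l^-,l\}$, and its two entries have product $\Theta_{l^-l}=-1$. The entries $\Theta_{Cx}$ give
$$\sum_{l\in C}q_l(x)\,a_l=d_i,\qquad\text{where } q_j(x)=0.$$

The edges with a nonzero coefficient form a nonempty union of paths avoiding the edge $\{j^-,j\}$. At an endpoint of such a path there is no cancellation, so every endpoint is $i^-$ or $i$. Of the two arcs joining these vertices, the longer contains $\{j^-,j\}$. Hence only $l=i$ has a nonzero coefficient. So $a_i$ is a multiple of $d_i$, and the product of its entries gives $a_i=\pm d_i$.

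Subtracting $d_id_i^\top$ from $\Theta_{CC}$ leaves
$$\sum_{l\in C-i}a_la_l^\top=\sum_{l\in C-i}d_ld_l^\top+e_ce_c^\top.$$
The left side has rank at most $|C|-1$. On the right, the vectors $d_l$ span the hyperplane of $\mathbb R^C$ with coordinate sum zero, and $e_c$ lies outside it. So the right side has rank $|C|$, a contradiction. ∎

### E.4. Matching the Columns

**If side.** This is Proposition 2.

**Only if side.** Suppose $M(\xi_1)=M(\xi_2)$. By Lemma 1(b), carry $\xi_2$ to a reduced list $\eta\subseteq\xi_2$. It suffices to carry $\eta$ to $\xi_1$ by exchanges and swaps. Indeed, this takes $\xi_2$ to $\xi_1$, and the reverse sequence takes $\xi_1$ to $\eta\subseteq\xi_2$.

We modify $\eta$ for $k=p,p-1,\dots,1$, keeping it reduced and keeping $M(\eta)=M(\xi_1)$. Assume that $\eta$ and $\xi_1$ have, up to order, the same list $L$ of columns of size greater than $k$. They then define the same relation on $k$-element sets.

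Let $A$ be a column of $\eta$ of size $k$. Since $M(L,A)\subseteq M(\eta)=M(\xi_1)$, Lemma 3 shows that $A$ is related to a column of $\xi_1$. By Lemma 1(a), replace $A$ by that column. Do this for every such $A$. Because $\eta$ is reduced, the resulting sets are distinct columns of $\xi_1$.

It remains to see that every column of $\xi_1$ of size $k$ is obtained. Let $F$ list the $n$ columns of $\xi_1$ of size at least $k$. By Lemma 2, a generic element of $M(F)\subseteq M(\eta)$ has rank $n$ and uses only columns of $\eta$ of size at least $k$. So $\eta$ has at least $n$ such columns, and the two lists now agree in size $k$ too.

After $k=1$, all $p$ columns are matched, and swaps put them in order. ∎

## F. Proof of Corollary 1

A DAG is tame, and equivalence implies equivalence up to closure. So the first claim follows from Theorem 2.

For a DAG, every $Q$ supported in $\xi$ is triangular in a topological order. If it is invertible, its diagonal therefore has no zero. Hence $\Theta(G)$ is exactly the positive definite part of $M(\xi)$, and the two notions of equivalence agree for pairs of DAGs. ∎

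## G. Proof of Proposition 4

Let $\xi$ be the support matrix of $W_m$. We first show that a lossless replacement of $r<m$ columns of $\xi$ only permutes them.

By Proposition 1(b), the set $M$ determines the inclusion-maximal columns. So every old triple occurs among the new sets. If $\{s\}$ is not an old column, we are done.

Otherwise the old list is $D=(L,\{s\})$, where $L$ consists of triples, and the new list is $(L,A)$ up to order. The set $A$ is nonempty because $M(D)$ contains a matrix of rank $r$. Some cycle vertex has its column outside $D$. Deleting the edges into that vertex gives a DAG whose columns include $D$. Lemma 3 with $k=1$ now shows that every singleton in $A$ is available for $D$. Since $D$ has no column of size two, no pair is available, and the only available singleton is $\{s\}$. Hence $A=\{s\}$.

Now suppose that a sequence as in the statement ends at $\eta\subseteq\xi$. By Theorem 1, $M(\eta)=M(\xi)$. So $\eta$ contains all $m$ triples and, since $I\in M(\eta)$, has no empty column. Thus $\eta=\xi$.

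The inverse of a lossless replacement is lossless. Running the sequence backwards from $\xi$ therefore produces only permutations of $\xi$, and the support matrix of $W_m^+$ is not one of them. ∎
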